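\documentclass[smallextended]{svjour3}
\smartqed
\usepackage{amsmath,amssymb}
\usepackage[margin=1.5in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\C}{\mathcal{C}}
\renewcommand{\L}{\mathcal{L}}
\newcommand{\conv}{\mathrm{conv}}

\begin{document}

\title{The Capacitated Gap in Multi-Agent Submodular Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In capacitated multi-agent submodular maximization, $k$ agents receive disjoint subsets $S_i\in\F_i$ of an $n$-element ground set, the union must lie in a family $\F$, and the objective is $\sum_i f_i(S_i)$. Santiago and Shepherd showed that, without the capacities $\F_i$, any procedure for rounding the multilinear relaxation of $\F$ extends to many agents at a constant loss. We ask what is lost when the capacities are present and each has a rounding procedure of its own. We call this loss the {\em capacitated gap}, and we show that for constant-factor rounding procedures it is $2^{(\log n)^{1/2+o(1)}}$.

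For the upper bound we prove a converse to the contention resolution framework. Every downwards closed family whose multilinear relaxation can be rounded within a constant factor has a contention resolution scheme of balance $2^{-O(\sqrt{\log n\log\log n})}$. This leads to a polytime algorithm with a ratio of the same form. For the lower bound we construct two families, each roundable in polytime within a factor $1-\epsilon$, for which a largest common feasible set is NP-hard to approximate within $2^{\Omega(\sqrt{\log n}/\log\log n)}$.

\keywords{submodular maximization \and multi-agent \and contention resolution \and hardness of approximation}
\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $V$ be a ground set of $n$ elements. Our objectives $f:2^V\to\R_+$ vanish on the empty set, are accessed by value queries, and are {\em submodular}, meaning that $f(A\cup B)+f(A\cap B)\le f(A)+f(B)$ for all $A,B$. For $x\in[0,1]^V$, let $R(x)$ contain each $v$ independently with probability $x_v$. The {\em multilinear extension} of $f$ is $f^M(x)=\E f(R(x))$.

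Santiago and Shepherd \cite{SS} introduced capacitated multi-agent submodular optimization. Its maximization version is
\begin{equation}
\label{eq:cmaso}
\mbox{(CMASO)}\qquad
\max\ \sum_{i=1}^k f_i(S_i):\quad S_1\uplus\cdots\uplus S_k\in\F,\quad S_i\in\F_i\ \ \forall i\in[k].
\end{equation}
Every family in this paper is downwards closed. We write $\conv(\F)$ for the convex hull of the vectors $\chi^S$, $S\in\F$. Each family comes with a {\em relaxation}, which is a downwards closed polytope with $\conv(\F)\subseteq P(\F)\subseteq[0,1]^V$.

\begin{definition}
The family $\F$ is {\em $\alpha$-roundable} if for every $x\in P(\F)$ and every monotone submodular $f$ some $S\in\F$ has $f(S)\ge\alpha f^M(x)$. It is {\em efficiently} $\alpha$-roundable if $P(\F)$ has a polytime separation oracle and a randomized polytime algorithm attains this bound in expectation.
\end{definition}

Efficient roundability is the hypothesis of the main maximization theorem of \cite{SS}. When there are no capacities, that is, when all $\F_i=2^V$, it gives a $(1-1/e)\alpha$-approximation for monotone objectives, however the rounding works. With capacities, the guarantees of \cite{SS} are for particular classes of families, such as matroids.

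Suppose that $\F$ and all the $\F_i$ are roundable, and that nothing else is known about them. How well can (\ref{eq:cmaso}) be approximated? We refer to the loss as the {\em capacitated gap}. For $k=1$ this already asks whether rounding guarantees survive the intersection of two constraints. They do if they come from monotone contention resolution schemes \cite{CVZ}. We are not aware of earlier work on arbitrary rounding procedures, or on whether such a procedure forces a contention resolution scheme to exist.

\subsection{Our contributions}

For $n\ge3$ and $0<\alpha\le1$ put
\[
s=s(n,\alpha)=\sqrt{\ln n\cdot\ln\big((\ln n)/\alpha\big)}.
\]
Then $s=O(\sqrt{\log n\log\log n})$ for constant $\alpha$, and $e^{O(s)}=n^{o(1)}$ whenever $\alpha=n^{-o(1)}$. Our first result says that the capacitated gap is subpolynomial for any number of agents.

\begin{theorem}
\label{thm:alg}
If $\F,\F_1,\ldots,\F_k$ are efficiently $\alpha$-roundable, then (CMASO) has a randomized polytime $e^{-O(s)}$-approximation. The objectives need not be monotone.
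\end{theorem}

The reason is structural. A {\em $\gamma$-balanced contention resolution scheme} for $\F$ at $x$ is a randomized map $\pi$ with $\pi(A)\subseteq A$ and $\pi(A)\in\F$ for all $A$, such that $\prob[v\in\pi(R(x))]\ge\gamma x_v$ for all $v$. A rounding procedure may choose its output anywhere in the support of $x$, whereas a scheme must work inside an independent sample. We show that the first ability implies the second.

\begin{theorem}
\label{thm:crs}
If $\F$ is $\alpha$-roundable, then it has an $e^{-O(s)}$-balanced contention resolution scheme at every $x\in P(\F)$.
\end{theorem}

The proof applies the rounding hypothesis only to weighted rank functions of partition matroids. One might hope for a constant or polylogarithmic loss in these theorems. This fails even when the rounding is almost lossless.

\begin{theorem}
\label{thm:lower}
For every $\epsilon>0$ there is $c_\epsilon>0$ such that the following hold with $\Gamma(n)=2^{c_\epsilon\sqrt{\log n}/\log\log n}$.
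\begin{enumerate}
\item[(a)] It is NP-hard to approximate (CMASO) within a factor $\Gamma(n)$, even when $k=1$, $f_1(S)=|S|$, and both $\F$ and $\F_1$ are efficiently $(1-\epsilon)$-roundable. Each of the two families consists of the 0-1 points of its relaxation, which is given by a linear program of polynomial size.
\item[(b)] For infinitely many $n$, some efficiently $(1-\epsilon)$-roundable family $\F$ has a point of $\conv(\F)$ at which no scheme is $1/\Gamma(n)$-balanced.
\end{enumerate}
\end{theorem}

So for each fixed $\alpha<1$, the worst-case loss in passing from rounding to contention resolution is $2^{(\log n)^{1/2+o(1)}}$. The capacitated gap is the same unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

\subsection{Some applications}

We begin by showing that rounding for linear objectives would not be enough.

\begin{example}[Rows and Columns]
Let $V$ be a $\sqrt n\times\sqrt n$ grid. Let $\F$ consist of the subsets of rows, and $\F_1$ of the subsets of columns. Their convex hulls can be rounded without loss for linear objectives. Both contain $\chi^V/\sqrt n$, which has mass $\sqrt n$, yet a common feasible set has at most one element.
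\end{example}

\begin{example}[Separable Assignment with Submodular Values]
Take $\F=2^V$ and regard the agents as bins. With linear objectives this is the separable assignment problem \cite{FGMS}. Theorem~\ref{thm:alg} gives an $n^{-o(1)}$-approximation for submodular objectives whenever each bin has a constant-factor rounding procedure.
\end{example}

\begin{example}[Side Constraints]
A family with a solvable relaxation and an efficient monotone $\gamma$-balanced scheme is efficiently $\gamma$-roundable \cite{CVZ}. Hence matroid, knapsack or sparse packing capacities can be added to any constraint with a constant-factor rounding procedure at an $n^{o(1)}$ loss, without looking inside the procedure.
\end{example}

\subsection{Related work}

{\bf Multi-agent Problems.} The model and the capacity-free theorem are from \cite{SS}. That paper also lifts (CMASO) to a single-agent problem on $[k]\times V$, so that matroid capacities can be handled by algorithms for matroid intersection \cite{LSV,FW}. The multilinear relaxation was introduced in \cite{CCPV}. It can be solved within a constant factor over any solvable downwards closed polytope \cite{CVZ,BF}.

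{\bf Contention Resolution.} The closest work is that of Chekuri, Vondr\'ak and Zenklusen \cite{CVZ}. They show that monotone schemes yield rounding procedures, that such schemes can be combined, and that the best balance equals the correlation gap of the weighted rank functions. They also point out that other rounding methods might do better. Theorems~\ref{thm:crs} and~\ref{thm:lower} determine by how much. Later work studies the correlation gap of matroids \cite{HKLV}, schemes for correlated samples \cite{Dughmi}, and distributions that dominate the product distribution on all submodular functions \cite{QS}.

{\bf Techniques.} Our upper bound uses the classical relation between information and estimation for Poisson observations \cite{Kabanov,GSV}, a conditioning argument of the kind used in correlation rounding \cite{RT}, and reverse hypercontractivity \cite{MOS}. Placing an unpredictable random set inside an independent sample is in the spirit of the spread lemma \cite{ALWZ,FKNP}.

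Our lower bound rounds by thresholding weakly correlated Gaussians. This way of imitating independent rounding for submodular functions is due to Adamczyk, Ueltzen and Vondr\'ak \cite{AUV} (see also \cite{DR}), and rests on Slepian's comparison principle \cite{Slepian,MS}. What we add is a polytope that is closed under this rounding. The encoding of a PCP as norm maximization follows the approach of Bellare and Rogaway \cite{BR}.

\section{An upper bound on the capacitated gap}
\label{sec:upper}

In this section we prove Theorems~\ref{thm:crs} and~\ref{thm:alg}. The plan is to build a random feasible set that is hard to predict. We average $t$ independent feasible sets, round the average, and repeat about $\log_t n$ times. Each rounding keeps roughly a $1/t$ fraction of the elements, and we have no control over which ones. It may therefore make the set $t$ times more predictable, and paying this factor in every round would leave nothing. The main lemma shows that it is paid only once, because averaging independent copies undoes the damage from earlier rounds.

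Applying roundability to $f(S)=|S\cap\{v\}|$ shows that
\begin{equation}
\label{eq:single}
x\in P(\F),\ x_v>0\quad\Longrightarrow\quad\{v\}\in\F.
\end{equation}
Singletons thus handle bounded $n$, and we assume that $n$ exceeds a suitable absolute constant.

\subsection{Hidden block systems}

Entropy $H$ and mutual information $I$ are measured in nats. For $y,h\in\R_+^V$ let $|y|=\sum_vy_v$ and
\[
D(y\|h)=\sum_v\Big(y_v\ln\frac{y_v}{h_v}-y_v+h_v\Big)\ \ge\ 0 .
\]
Operations on vectors are coordinatewise, with $0/0=0$ and $0\ln0=0$, and a bare $\sum$ runs over coordinates. If $y$ is random and $h$ is a function of a random variable $M$, then expanding the definition gives
\begin{equation}
\label{eq:pyth}
\E D(y\|h)=\E D\big(y\,\|\,\E[y|M]\big)+\E D\big(\E[y|M]\,\|\,h\big).
\end{equation}
In particular, $\E[y|M]$ is the function of $M$ that minimizes the left side. We also need the following identity \cite{Kabanov,GSV}, which is derived in Appendix~\ref{app:poisson}.

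\begin{lemma}
\label{lem:poisson}
Let $y\in[0,1]^V$, $X$ and $M$ be random. Given all three, let $A_u\in\mathbb{Z}_+^V$ count the arrivals up to time $u$ of independent Poisson processes with rates $y_v$. Then
\[
I(A_\eta;X\mid M)=\int_0^\eta\E D\big(\E[y|M,X,A_u]\ \big\|\ \E[y|M,A_u]\big)\,du .
\]
\end{lemma}

A {\em block system} $\omega$ is a collection of disjoint nonempty subsets of $V$, whose union we denote by $S(\omega)$. A {\em load} on $\omega$ is a vector $y\ge0$ supported on $S(\omega)$ with $y(B)\le1$ for each block $B$. A random block system has {\em density at most $p$} if $\prob[v\in S(\omega)]\le p$ for all $v$.

\begin{definition}
A random block system $\omega$ is {\em $(a,C,\delta)$-hidden} if
\[
\E\big[a|y|-D(y\|h)\big]\ \le\ C\big(I(h;\omega)+\delta\big)
\]
for all random $y,h\in\R^V_+$, jointly distributed with $\omega$, such that $y$ is a load on $\omega$.
\end{definition}

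Informally, a guess that carries little information about $\omega$ cannot hit many different blocks at a success rate much above $e^{-a}$.

\begin{lemma}
\label{lem:base}
A random system with at most one block and density at most $p$ is $(a,1,0)$-hidden for every $a\le\ln\frac1{ep}$.
\end{lemma}
\begin{proof}
Write $S=S(\omega)$. The log-sum inequality and $|y|\le1$ give
\[
a|y|-D(y\|h)+|h|\ \le\ \max_{0\le Y\le1}Y\ln\frac{e^{a+1}h(S)}{Y}\ \le\ \ln\big(1+e^{a+1}h(S)\big).
\]
By the Donsker--Varadhan inequality, applied conditionally on $h$, the right side has mean at most $I(h;\omega)+\E\ln(1+e^{a+1}p|h|)\le I(h;\omega)+\E|h|$.
\qed\end{proof}

\subsection{Merging independent block systems}

A {\em merge} of $\omega_1,\ldots,\omega_t$ is a random block system obtained by shrinking or deleting their blocks until the remaining ones are disjoint. The choices may depend arbitrarily on all $t$ systems. A merge can be $t$ times denser than each $\omega_j$, but under the following conditions $e^{-a}$ grows only by a polylogarithmic factor.

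\begin{lemma}
\label{lem:merge}
Let $\Lambda=\ln^8n$, $t\ge\Lambda$, $p\ge1/n$, $a\le\ln\frac1{tp}$, $C\ge1$ and $\delta\ge n^{-5}$. Let $\omega_1,\ldots,\omega_t$ be independent, $(a,C,\delta)$-hidden, and of density at most $p$. Then every merge of them is $(a-\ln\Lambda,\ \Lambda C,\ t\delta)$-hidden.
\end{lemma}
\begin{proof}
Write $\vec\omega=(\omega_1,\ldots,\omega_t)$. An {\em experiment} is a random triple $(J,y,h)$ in which $J$ is uniform on $[t]$ and independent of $(\vec\omega,h)$, and $y$ is a load on $\omega_J$. Put $\Omega=(J,\omega_J)$. The {\em cost} of the experiment is $I(h;\Omega)$, and its {\em $b$-value} is $\E[b|y|-D(y\|h)]$. Since the $\omega_j$ are independent,
\begin{equation}
\label{eq:share}
I(h;\Omega)=\frac1t\sum_jI(h;\omega_j)\le\frac1t\,I(h;\vec\omega).
\end{equation}
Let $b_0=a-\ln\Lambda+\ln t$. It suffices to prove that
\begin{equation}
\label{eq:goal}
\mbox{an experiment of cost at most $c\le n^2$ has $b_0$-value at most $\Lambda C(c+\delta)$.}
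\end{equation}
To see this, let $y$ be a load on a merge $\omega$, and let $h$ be arbitrary. Couple them with $\vec\omega$ so that $(y,h)$ and $\vec\omega$ are independent given $\omega$. Then $I(h;\vec\omega)\le I(h;\omega)\le n\ln(n+1)$. Split $y=\sum_jy^{(j)}$ according to the origin of the blocks. Each $y^{(j)}$ is a load on $\omega_j$, and their supports are disjoint. Hence
\[
(a-\ln\Lambda)|y|-D(y\|h)=\sum_j\big(b_0|y^{(j)}|-D(y^{(j)}\,\|\,h/t)\big).
\]
Now apply (\ref{eq:goal}) to $(J,y^{(J)},h/t)$ with $c=I(h;\omega)/t$.

Put $\epsilon=1/\ln n$. We prove (\ref{eq:goal}) by repeatedly halving the cost.

\medskip\noindent
{\em Claim. Let $b\le b_0+\ln\ln n-2$, and suppose that an experiment has cost at most $c$ and $b$-value $\nu>\delta$. Then $c\ge n^{-15}$, and some experiment has cost at most $c/2$ and $(b+4\epsilon)$-value at least $\nu-C\cdot(O(c\ln^2n)+\delta)$.}
\medskip

Start from $b=b_0$ and apply the claim until the value is at most $\delta$. This takes $O(\ln n)$ steps, so $b$ stays below $b_0+O(1)$. The losses sum to $O(C\ln^2n)(c+\delta)$, which gives (\ref{eq:goal}). It remains to prove the claim.

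{\sc Preliminaries.} Note that $e^b\le1/p\le n$. Let $Y=\E|y|$. Since $bY\ge\nu>n^{-5}$, we have $Y\ge n^{-6}$.

To bound $c$ from below, replace $h$ for the moment by $\E[y|h]\in[0,1]^V$. This neither raises the cost nor, by (\ref{eq:pyth}), lowers the value. Maximizing over each $y_v$ gives
\[
b|y|-D(y\|h)\le e^bh(S(\omega_J))-|h|.
\]
The right side lies in $[-n,n^2]$, and it would have nonpositive mean if $h$ and $\Omega$ were independent. By Pinsker's inequality $\nu\le2n^2\sqrt c$, and so $c\ge n^{-15}$.

{\sc Train.} Set $\tau=t/\ln^7n$, $K=\lceil\tau/\epsilon^2\rceil$ and $\eta=c/(\epsilon Y)$. The bound on $b$ gives
\begin{equation}
\label{eq:tau}
b+4\epsilon\le a+\ln\tau-1 .
\end{equation}
Let $A=(A_u)_{u\le\eta}$ be Poisson counts with rates $y$. A nonnegative integer variable of mean $\mu$ has entropy at most $\mu\ln(1+1/\mu)+\mu$, which is concave and increasing in $\mu$. As $\E|A_u|\le c/\epsilon$ and $c\ge n^{-15}$, it follows that
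\begin{equation}
\label{eq:ent}
H(A_u)=O(c\ln^2n)\qquad(u\le\eta).
\end{equation}

Given $h$, draw $A^1,A^2,\ldots$ from the conditional law of $A$, independently of each other and of everything else. Let $M_i=(A^1_\eta,\ldots,A^i_\eta)$ and $h_i=\E[y|M_i]$. By (\ref{eq:pyth}) and $y\in[0,1]^V$,
\[
\sum_{j\ge0}\E D\big(h_{(j+1)K}\,\|\,h_{jK}\big)\le\E D(y\|\E y)\le Y\ln(n/Y)\le7Y\ln n .
\]
So there is $i=O(\tau\ln^4n)$ with
\begin{equation}
\label{eq:pin}
\E D(h_{i+K}\|h_i)\le\epsilon Y .
\end{equation}
Write $M=M_i$ and $h'=h_i$. The index $J$ is independent of $(\vec\omega,M)$. By (\ref{eq:share}) and (\ref{eq:ent}),
\begin{equation}
\label{eq:newcost}
I(h';\Omega)\le H(M)/t=O(\tau c\ln^6n/t)\le c/2 .
\end{equation}

{\sc Predict.} For a time $u\le\eta$, which we suppress in the notation, define
\[
g=\E[y|M,A_u],\qquad\tilde y=\E[y|M,A_u,\Omega],\qquad\rho=\min(g/h',\tau),\qquad\bar\rho=\E[\rho|h,M].
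\]
By convexity $\tilde y$ is a load on $\omega_J$. We show that for every $u$,
\begin{equation}
\label{eq:rho}
\E\sum y\ln\bar\rho\le3\epsilon Y .
\end{equation}

Regard $\rho$ as a function of $(M,A_u)$, and let $\hat\rho$ be its average over the $K$ pairs $(M,A^{i+j}_u)$, $j\in[K]$. Given $(h,M,y)$, the coordinate $\hat\rho_v$ has mean $\bar\rho_v$ and variance at most $\tau\bar\rho_v/K$. Also
\[
\ln\frac{\bar\rho_v+\epsilon}{\hat\rho_v+\epsilon}\le\frac{\bar\rho_v-\hat\rho_v}{\hat\rho_v+\epsilon}
=\frac{\bar\rho_v-\hat\rho_v}{\bar\rho_v+\epsilon}+\frac{(\bar\rho_v-\hat\rho_v)^2}{(\bar\rho_v+\epsilon)(\hat\rho_v+\epsilon)} .
\]
The right side has conditional mean at most $\tau/(K\epsilon)\le\epsilon$. Thus
\[
\E\sum y\ln\bar\rho\le\epsilon Y+\E\sum y\ln(\hat\rho+\epsilon).
\]
Given the totals $M_{i+K}$, the arrival times of the copies are independent of $y$. We may therefore replace $y$ by $h_{i+K}$ in the last sum. The inequality $D(h_{i+K}\|h'(\hat\rho+\epsilon))\ge0$ reads
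\[
\sum h_{i+K}\ln(\hat\rho+\epsilon)\le D(h_{i+K}\|h')+\sum h'(\hat\rho+\epsilon-1).
\]
Here $\E\sum h'\hat\rho=\E\sum h'\rho\le\E|g|=Y=\E|h'|$. Together with (\ref{eq:pin}), this bounds the mean of the right side by $2\epsilon Y$ and proves (\ref{eq:rho}).

Since $M$ is independent of $\Omega$ given $h$, we have $I(h;\Omega|M)\le c$. Since $A$ depends on $\Omega$ only through $y$,
\[
I(A_\eta;\Omega\mid M)\le c+I(A_\eta;y\mid h,M).
\]
Expand both sides by Lemma~\ref{lem:poisson}. On the right, use (\ref{eq:pyth}) to replace $\E[y|h,M,A_u]$ by $h\rho/\bar\rho$, which is a function of the same variables. As $c/\eta=\epsilon Y$, there is a time $u$ at which
\[
\E D(\tilde y\|g)\le\epsilon Y+\E D(y\,\|\,h\rho/\bar\rho).
\]
Fix this $u$. We have $\E|\tilde y|=\E|g|$, $\E|h\rho/\bar\rho|\le\E|h|$, and $\E\sum y\ln\rho=\E\sum\tilde y\ln\rho$. Also $g/\rho=\max(h',g/\tau)$ wherever $g>0$. Expanding the last display and using (\ref{eq:rho}) gives
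\begin{equation}
\label{eq:key}
\E\sum\tilde y\ln\frac{\tilde y}{\max(h',g/\tau)}\ \le\ \E D(y\|h)+4\epsilon Y .
\end{equation}

{\sc Split.} Let $y''$ and $g''$ be the restrictions of $\tilde y$ and $g$ to $\{v:g_v>\tau h'_v\}$. Let $y'=\tilde y-y''$ and $Y''=\E|y''|$. The set just used is determined by $(M,A_u)$, so $\E|g''|=Y''$. The left side of (\ref{eq:key}) therefore equals
\[
\E D(y'\|h')+\E D(y''\|g'')+(\ln\tau-1)Y''.
\]
By (\ref{eq:ent}),
\[
I(g'';\omega_J\mid J)\le I(M;\Omega)+H(A_u)\le c+H(A_u)=O(c\ln^2n).
\]
Applying the hypothesis on $\omega_j$ conditionally on $J=j$, and averaging over $j$, we get
\[
\E D(y''\|g'')\ge aY''-C\big(O(c\ln^2n)+\delta\big).
\]
Substitute this in (\ref{eq:key}) and use (\ref{eq:tau}). The result is
\[
\nu=bY-\E D(y\|h)\le(b+4\epsilon)\E|y'|-\E D(y'\|h')+C\big(O(c\ln^2n)+\delta\big).
\]
By (\ref{eq:newcost}), the experiment $(J,y',h')$ proves the claim.
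\qed\end{proof}

\subsection{Contention resolution for roundable families}

The next lemma is the form in which we use the rounding hypothesis.

\begin{lemma}
\label{lem:round}
Let $\F$ be $\alpha$-roundable and $z\in P(\F)$. Let $\omega$ be a block system and $d\ge1$ an integer with $z(B)\le d$ for all $B\in\omega$. Then there is a random $S\in\F$ with $|S\cap B|\le d$ for all $B\in\omega$ and $\prob[v\in S]=\alpha z_v/2$ for all $v$.
\end{lemma}
\begin{proof}
The bounds $|S\cap B|\le d$ define a partition matroid whose polytope contains $z$. For $w\ge0$, its weighted rank function $r_w$ is monotone submodular and satisfies $r_w^M(z)\ge(1-1/e)\,w\cdot z$ \cite{CCPV,CVZ}. Round $z$ for $r_w$ and pass to a heaviest independent subset. This gives an independent member of $\F$ of weight at least $\frac\alpha2w\cdot z$. The independent members of $\F$ form a downwards closed family, so by separation their convex hull contains $\frac\alpha2z$.
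\qed\end{proof}

\begin{proposition}
\label{prop:uniform}
Let $\F$ be $\alpha$-roundable, and let $p\chi^U\in P(\F)$ with $p\ge1/n$ and $U\neq\emptyset$. Then a largest feasible subset of $R(p\chi^U)$ has expected size at least $e^{-O(s)}p|U|$.
\end{proposition}
\begin{proof}
By (\ref{eq:single}) the expected size is at least $p\ge p|U|/n$, so we may assume $s\le(\ln n)/100$. Let $t=\lceil e^s\rceil$ and $\ell=\lceil(\ln n)/s\rceil$. From $\ln((\ln n)/\alpha)=s^2/\ln n\le s/100$ we get
\[
t\ge\Lambda,\qquad n\le t^\ell\le n^2,\qquad\Lambda^\ell\le e^{9s},\qquad(\alpha/4)^{\ell+1}\ge e^{-2s}.
\]
Lemma~\ref{lem:round} gives a random feasible set $S^0\subseteq U$ with marginals $p_0=\alpha p/2$. If $tp>1$, we are done by intersecting it with an independent $R(p\chi^U)$. So assume $tp\le1$.

{\sc Average and Round.} We construct random block systems $\omega^0,\ldots,\omega^\ell$ on $U$ with three properties.
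\begin{itemize}
\item The set $S(\omega^i)$ is feasible, and each block has at most $t^{\ell-i}$ elements.
\item Every $v\in U$ lies in $S(\omega^i)$ with the same probability $p_i\in[(\alpha/4)^{i+1}p,\ p]$.
\item The system $\omega^i$ is $\big(\ln\frac1{tp\Lambda^i},\ \Lambda^i,\ t^in^{-5}\big)$-hidden.
\end{itemize}
The system $\omega^0$ has the single block $S^0$, or no block if $S^0=\emptyset$, and Lemma~\ref{lem:base} applies.

For $i<\ell$, take $t$ independent copies of $\omega^i$, and let $W$ be the union of all their blocks. Make the blocks disjoint by keeping one occurrence of each element. The vector $z=\chi^W/t$ is dominated by an average of feasible sets, so it lies in $P(\F)$. It puts mass at most $d=t^{\ell-i-1}$ on each block. Draw $S$ from Lemma~\ref{lem:round} and intersect the blocks with $S$. This defines $\omega^{i+1}$. It is a merge of the $t$ copies, so Lemma~\ref{lem:merge} gives the third property. The second holds because $p_{i+1}=\frac{\alpha}{2t}(1-(1-p_i)^t)\in[\alpha p_i/4,\ p_i]$.

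{\sc Embed.} Let $S=S(\omega^\ell)$, $q=tp\Lambda^\ell$ and $\eta=p/(4q)$. Form $T\subseteq S$ by keeping each element independently with probability $\eta$. Order $U$, let $T_{<v}$ be the part of $T$ before $v$, and put
\[
\lambda_v=\prob[v\in S\mid T_{<v}],\qquad G=\{v:\lambda_v>4q\}.
\]
Then $q\,\E|G|\le\E|S|/4$. Since $G$ is a function of $T$,
\[
I(G;\omega^\ell)\le H(T)\le\eta\,\E|S|\ln\frac e{\eta p_\ell}=O(\eta\ln n)\,\E|S|.
\]
The blocks of $\omega^\ell$ are singletons, so $y=\chi^{S\cap G}$ is a load. With $h=q\chi^G$, the third property gives
\[
\E|S\cap G|\le q\,\E|G|+\Lambda^\ell\big(I(G;\omega^\ell)+n^{-3}\big)\le\tfrac12\E|S|.
\]
For the last step we used $\Lambda^\ell\eta=1/(4t)$, $\Lambda^\ell\le n^{0.09}$ and $\E|S|\ge p_\ell\ge n^{-1.02}$.

Now generate the law of $T$ sequentially from independent uniform variables $\theta_v\in[0,1]$, taking $v$ when $\theta_v\le\eta\lambda_v$. Outside $G$ we have $\eta\lambda_v\le p$. So the feasible set $T\setminus G$ lies inside $\{v\in U:\theta_v\le p\}$, which is distributed as $R(p\chi^U)$. Whether $v\in G$ is decided by $T_{<v}$, and therefore
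\[
\E|T\setminus G|=\eta\,\E|S\setminus G|\ge\eta p_\ell|U|/2=e^{-O(s)}p|U|.
\]
\qed\end{proof}

\begin{proof}[Theorem~\ref{thm:crs}]
The vectors $(\prob[v\in\pi(R(x))])_v$ attained by schemes form a downwards closed polytope. By separation it suffices to show, for each $w\ge0$, that $R(x)$ has a feasible subset of expected weight $e^{-O(s)}w\cdot x$.

Suppose that the elements with $x_v<1/n$ contribute at least half of $w\cdot x$. Keep such an element when it is the only one of them in $R(x)$. This is feasible by (\ref{eq:single}), and it recovers a $1/e$ fraction of their contribution.

Otherwise restrict to the elements with $x_v\ge1/n$. Those whose weight is below $1/(2n^2)$ times the largest remaining weight contribute at most half of what is left. The others fall into $O(\log^2n)$ classes, in each of which $x_v$ and $w_v$ vary by a factor of at most $2$. Apply Proposition~\ref{prop:uniform} to the class $U$ of largest contribution, with $p=\min_{v\in U}x_v$.
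\qed\end{proof}

\subsection{Rounding the capacitated formulation}

The schemes of Theorem~\ref{thm:crs} need not be monotone, and two of them might select disjoint parts of a sample. We avoid this by covering the whole sample with few feasible sets. The algorithm never has to compute a scheme.

Let $T_\rho$ be the noise operator on a finite product probability space which keeps each coordinate with probability $\rho$ and resamples it otherwise. Mossel, Oleszkiewicz and Sen \cite[Corollary 1.11]{MOS} prove that $\|T_\rho\phi\|_{q}\ge\|\phi\|_{p}$ for every positive $\phi$, whenever $q<p<1$ and $\rho\le\frac{1-p}{1-q}$. By continuity this extends to nonnegative $\phi\not\equiv0$.

\begin{lemma}
\label{lem:cover}
Suppose that $\F$ has a $\gamma$-balanced scheme at $x$, and let $\gamma'=e^{-4}\gamma^2/(2+2\ln n)$. Then $\gamma'\chi^{R(x)}\in\conv(\F)$ with probability at least $1-|x|n^{-4}$.
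\end{lemma}
\begin{proof}
Write $R=R(x)$ and $\rho=1/(2+2\ln n)$. For $x_v>0$ and $A\subseteq V-v$, let $\phi_v(A)=\prob[v\in\pi(A+v)]$. This function takes values in $[0,1]$ and has mean at least $\gamma$. Hence $\|T_\rho\phi_v\|_{-\ln n}\ge\|\phi_v\|_{1/2}\ge\gamma^2$. By Markov's inequality, $T_\rho\phi_v(R-v)<e^{-4}\gamma^2$ has probability at most $n^{-4}$. This event is independent of $v\in R$, so with probability at least $1-|x|n^{-4}$ it occurs for no $v\in R$.

Fix such an $R$, and let $R'$ be a noisy copy of it. The feasible set $\pi(R')$ contains each $v\in R$ with probability at least $\rho\,T_\rho\phi_v(R-v)\ge\gamma'$.
\qed\end{proof}

\begin{proof}[Theorem~\ref{thm:alg}]
{\sc Step 1.} Consider the relaxation
\[
\mbox{(CMA-ME)}\qquad\max\ \sum_if_i^M(z_i):\quad\sum_iz_i\in P(\F),\quad z_i\in P(\F_i)\ \ \forall i .
\]
As observed in \cite{SS}, the objective is the multilinear extension of a submodular function on $[k]\times V$. The feasible region is downwards closed and has a separation oracle. We can thus find a solution of value $\Omega(OPT)$ \cite{BF}, where $OPT$ is the optimum of (\ref{eq:cmaso}).

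{\sc Step 2.} Independently for each $v$, give $v$ to at most one agent, choosing agent $i$ with probability $z_i(v)$. The set $R_i$ of agent $i$ is distributed as $R(z_i)$, and the union $R$ is distributed as $R(\sum_iz_i)$. So $\E\sum_if_i(R_i)=\Omega(OPT)$. By (\ref{eq:single}) and subadditivity, $\sum_if_i(R_i)\le n\cdot OPT$ always.

{\sc Step 3.} Take $\gamma$ from Theorem~\ref{thm:crs} and $\gamma'$ from Lemma~\ref{lem:cover}. Let $\Gamma=\lceil5\ln n/(\alpha\gamma')\rceil=e^{O(s)}$. We partition $R$ into $\Gamma$ members of $\F$. If $\Gamma\ge n$, singletons will do.

Otherwise suppose that $\gamma'\chi^R\in P(\F)$. With $A\subseteq R$ the uncovered part, round $\gamma'\chi^A$ for the objective $|S\cap A|$, and take $S\cap A$ as the next class. Each round covers an $\alpha\gamma'$ fraction of $A$ in expectation. After $\Gamma$ rounds nothing is left, except with probability $n^{-4}$.

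In the same way, partition each nonempty $R_i$ into $\Gamma$ members of $\F_i$. At most $n$ of the $R_i$ are nonempty, and $\sum_i|z_i|\le n$. So this step fails with probability $O(n^{-3})$, which costs $O(n^{-2})OPT$ in expectation.

{\sc Step 4.} Denote the classes of $R$ by $C_a$ and those of $R_i$ by $C_{ib}$, for $a,b\in[\Gamma]$. For any $a$ and any $b_1,\ldots,b_k$, the sets $S_i=C_a\cap C_{ib_i}$ are feasible for (\ref{eq:cmaso}). Nonnegative submodular functions are subadditive, so
\[
\max_a\sum_i\max_bf_i(C_a\cap C_{ib})\ge\Gamma^{-2}\sum_if_i(R_i).
\]
We output the maximizing choice.
\qed\end{proof}

\section{A lower bound on the capacitated gap}
\label{sec:lower}

In this section we prove Theorem~\ref{thm:lower}. We start from a polytope $Q$ and replace each coordinate by a fiber of many elements. A set is feasible if most of it lies under a low-degree function whose fiber averages are in a multiple of $Q$. Rounding raises the degree, and we pay for this by charging the elements slightly more. Only after many roundings does the degree restriction disappear, and by then the price is high. We make two such families using disjoint sets of variables, so that their feasible sets cannot be aligned inside a fiber.

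\subsection{The two formulations}

Fix a rational $\epsilon\in(0,1/10)$ and a small constant $c\le1/4$. In this section $\log$ is to base $2$. For a large integer $m$ put
\[
\zeta=2^{-\lceil\sqrt{\log m}\rceil},\qquad r=\lceil2\ln(1/\zeta)\rceil,\qquad L=\lceil\log m\rceil^2,
\]
\[
\ell=\Big\lfloor\frac{c\sqrt{\log m}}{\log\log m}\Big\rfloor,\qquad\Delta=\Big\lceil\frac{\log m}{\log\log m}\Big\rceil .
\]
Then $r\le2\sqrt{\log m}$ and $2r\ell\le\Delta$. The input to the construction is a set $E$ with $1\le|E|\le m^2$ and a downwards closed polytope $Q\subseteq[0,1]^E$ containing $\zeta\chi^E$. We assume that $Q$ is given by a linear program of size $m^{O(1)}$.

Let $q$ be the power of two in $[\log^6m,2\log^6m)$, and split the field $\mathbb{F}_q$ into halves $W_0,W_1$. Let $\C$ be the set of polynomials over $\mathbb{F}_q$ of degree less than $2\Delta$, and let $N=|\C|=q^{2\Delta}=m^{12+o(1)}$. The ground set is $V=E\times\C$, so $n=m^{\Theta(1)}$. For $y\in\R^V$, let $\bar y\in\R^E$ list the averages of $y$ on the {\em fibers} $\{e\}\times\C$.

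For $b\in\{0,1\}$ and $0\le j\le\ell$, let $\L^b_j\subseteq\R^V$ be spanned by the functions of $(e,g)$ that depend only on $e$ and on the values of $g$ at $2rj$ fixed points of $W_b$. This space has an explicit spanning set of at most $n$ indicator functions.

A uniformly random $g\in\C$ takes independent values at any $2\Delta$ points. Therefore
\begin{equation}
\label{eq:indep}
\overline{yy'}=\bar y\,\bar y'\qquad(y\in\L^0_\ell,\ y'\in\L^1_\ell).
\end{equation}
For the same reason, on a fiber, each $u\in\L^b_\ell$ is uncorrelated with the event of agreeing with a given $g$ at $\Delta$ fixed points of $W_{1-b}$. This event has probability $q^{-\Delta}\le m^{-6}$. Hence
\begin{equation}
\label{eq:flat}
u(e,g)\le m^{-6}N\bar u(e)\qquad(u\in\L^b_\ell,\ u\ge0).
\end{equation}

Let $P_b$ consist of the vectors $x\in[0,1]^V$ for which there are $x^0,\ldots,x^\ell\ge0$ and $y^0,\ldots,y^{\ell-1}$ such that $x=\sum_jx^j$ and
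\begin{align}
&x^j\le y^j\in\L^b_j\quad\mbox{and}\quad\bar y^j\in L^jQ\qquad(0\le j<\ell),\label{eq:cont}\\
&\sum_{j=0}^\ell(1+\epsilon)^j|x^j|\le mN .\label{eq:budget}
\end{align}
We call $j$ the {\em level} of $x^j$. The polytope $P_b$ is downwards closed and is given by a linear program of polynomial size. Let $\G_b=\{S:\chi^S\in P_b\}$, with relaxation $P_b$. All singletons are feasible, since they fit on level $\ell$.

\begin{lemma}
\label{lem:inter}
If $Q$ contains a 0-1 vector with $m$ ones, then $\G_0\cap\G_1$ contains a set of size $mN$. In all cases, every $S\in\G_0\cap\G_1$ satisfies
\[
|S|\le NL^{2\ell}\max_{z\in Q}\|z\|_2^2+2mN(1+\epsilon)^{-\ell}.
\]
\end{lemma}
\begin{proof}
For the first statement, let $S$ be the union of the $m$ corresponding fibers and take $x^0=y^0=\chi^S$.

For the second, consider a decomposition of $\chi^S$ in $P_0$. Let $y=\sum_{j<\ell}y^j$ and let $w=x^\ell$. Define $y'$ and $w'$ likewise from $P_1$. On $S$ we have $yy'\ge(1-w)(1-w')\ge1-w-w'$, and $yy'\ge0$ everywhere. By (\ref{eq:indep}),
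\[
|S|\le N\,\bar y\cdot\bar y'+|w|+|w'|.
\]
Both $\bar y$ and $\bar y'$ lie in $L^\ell Q$. The bound now follows from Cauchy--Schwarz and (\ref{eq:budget}).
\qed\end{proof}

\subsection{Rounding each formulation}

Fix $b$. For $v=(e,g)$ let
\[
X_v=|W_b|^{-1/2}\sum_{i\in W_b}\beta_{e,i,g(i)},
\]
where the $\beta_{e,i,a}$ are independent standard Gaussians. Each $X_v$ is a standard Gaussian. Distinct polynomials in $\C$ agree at fewer than $2\Delta$ points. So all correlations are at most $4\Delta/q\le\sigma^2$, where $\sigma=\log^{-2}m$.

We compare $X$ with the vector $X^*_v=\sigma Z+\sqrt{1-\sigma^2}\,Z_v$, where $Z$ and the $Z_v$ are independent standard Gaussians. A function $\Psi$ on $\R^V$ is {\em supermodular} if $\Psi(X\vee X')+\Psi(X\wedge X')\ge\Psi(X)+\Psi(X')$.

\begin{theorem}[\cite{MS}]
\label{thm:slepian}
Let $X$ and $X^*$ be centered Gaussian vectors with equal variances and with $\E X_vX_w\le\E X^*_vX^*_w$ for all $v\neq w$. Then $\E\Psi(X)\le\E\Psi(X^*)$ for every measurable supermodular $\Psi$ of polynomial growth.
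\end{theorem}

One case is $\Psi(X)=-f(\{v:X_v\ge\tau_v\})$ for submodular $f$. Another is $\Psi(X)=(\sum_v\varphi_v(X_v)-T)_+$ for nondecreasing $\varphi_v$ of polynomial growth. Let $\mu(Z)=\sum_v\E[\varphi_v(X^*_v)|Z]$. The $X_v^*$ are independent given $Z$, so the second case and Cauchy--Schwarz give
\begin{equation}
\label{eq:conc}
\E\Big(\sum_v\varphi_v(X_v)-T\Big)_+\le\E\big(\mu(Z)-T\big)_++\Big(\sum_v\E\,\varphi_v(X_v)^2\Big)^{1/2}.
\end{equation}

Let $\bar\Phi$ be the upper tail of the standard Gaussian. We control the rounded set with the polynomial
\[
\xi(a)=r\sum_{i=0}^r\frac{a^{2i}}{2^ii!}.
\]

\begin{lemma}
\label{lem:xi}
For all real $a$ we have $\xi(a)\ge1/\max(\bar\Phi(a),\zeta)$. Moreover, $\E[\xi(X_v^*)|Z]\le r(r+1)e^{2r\sigma|Z|}$ and $\E\,\xi(X_v)^2=m^{o(1)}$.
\end{lemma}
\begin{proof}
For $a\le0$ we have $\xi(a)\ge2$. Let $0\le a\le\sqrt r$. A Poisson variable of mean $a^2/2$ is at most $r$ with probability at least $1/2$. With the standard lower bound on $\bar\Phi$, this gives
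\[
\xi(a)\ge\tfrac r2e^{a^2/2}\ge\sqrt{2\pi}(1+a)e^{a^2/2}\ge1/\bar\Phi(a).
\]
For $a\ge\sqrt r$ we have $\xi(a)\ge\xi(\sqrt r)\ge e^{r/2}\ge1/\zeta$.

Minkowski's inequality gives $\E[(X^*_v)^{2i}|Z]\le(1+\sigma|Z|)^{2i}\,\E Z_v^{2i}$, and $\E Z_v^{2i}\le2^ii!$. This proves the second bound. The third holds because $\E\,\xi(X_v)^2\le r^{O(r)}$.
\qed\end{proof}

\begin{proposition}
\label{prop:roundable}
For large $m$, the family $\G_b$ is efficiently $(1-5\epsilon)$-roundable.
\end{proposition}
\begin{proof}
Given $x\in P_b$, find the vectors $x^j$ and $y^j$ by linear programming. Let $j(v)$ be the least level with $x^j_v\ge\epsilon x_v/(\ell+1)$. We shall place $v$ on level $\min(j(v)+1,\ell)$. Let $c_v$ be the coefficient of this level in (\ref{eq:budget}).

Put $x'_v=(1-3\epsilon)x_v$ if $x_v\ge\epsilon/n$, and $x'_v=0$ otherwise. The levels from $j(v)$ upwards carry at least $(1-\epsilon)x_v$, so
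\begin{equation}
\label{eq:slack}
\sum_vc_vx'_v\le\frac{(1-3\epsilon)(1+\epsilon)}{1-\epsilon}\,mN\le(1-\epsilon)mN .
\end{equation}
Define $\tau_v$ by $\bar\Phi(\tau_v)=x'_v$, and let $S=\{v:X_v\ge\tau_v\}$. The algorithm tests whether $S\in\G_b$, and returns the best feasible set among $S$ and the singletons. Polynomially many bits of precision change the law of $S$ negligibly.

Every finite $\tau_v$ is $O(\sqrt{\log m})$ in absolute value, and $|(\ln\bar\Phi)'(a)|=O(1+|a|)$. Thus, uniformly in $v$,
\begin{equation}
\label{eq:marg}
\prob[X_v^*\ge\tau_v\mid Z]=(1\pm o(1))\,x'_v\qquad\mbox{when }|Z|\le\log m .
\end{equation}
The event $|Z|>\log m$ has probability $m^{-\omega(1)}$. We first show that $S\in\G_b$ with probability $1-o(1)$.

{\sc Budget.} Apply (\ref{eq:conc}) with $\varphi_v(a)=c_v\mathbf 1[a\ge\tau_v]/(mN)$ and $T=1-\epsilon/2$. By (\ref{eq:slack}) and (\ref{eq:marg}), $\mu(Z)\le T$ when $|Z|\le\log m$, and $\mu(Z)\le n$ always. The last term of (\ref{eq:conc}) is at most $(\max_vc_v/(mN))^{1/2}$. Both terms are $o(1)$. By Markov's inequality, our placement of $S$ satisfies (\ref{eq:budget}) with probability $1-o(1)$.

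{\sc Degree.} No element is placed on level $0$, so we take $\hat y^0=0$. For $0\le j\le\ell-2$ let
\[
u^j=\frac{\ell+1}{\epsilon}\,y^j+\zeta\chi^V\in\L_j^b,\qquad\hat y^{j+1}_v=u^j_v\,\xi(X_v).
\]
As $\xi$ has degree $2r$, we have $\hat y^{j+1}\in\L^b_{j+1}$. If $v\in S$ and $j(v)=j$, then $u^j_v\ge\max(x_v,\zeta)\ge\max(\bar\Phi(X_v),\zeta)$. So $\hat y_v^{j+1}\ge1$ by Lemma~\ref{lem:xi}.

It remains to bound the fiber averages. Fix $j$ and $e$, and let $w_v=u^j_v/(N\bar u^j(e))$ on the fiber of $e$. These weights sum to $1$, and by (\ref{eq:flat}) each is at most $m^{-6}$. Apply (\ref{eq:conc}) on this fiber with $\varphi_v(a)=w_v\,\xi(\max(a,0))$ and $T=2r^2$. By Lemma~\ref{lem:xi} and $r\sigma\log m=o(1)$, the first term is $m^{-\omega(1)}$ and the second is $m^{-3+o(1)}$. The same holds for $-X$, which has the law of $X$. Hence
\[
\sum_vw_v\,\xi(X_v)\le4r^2+2
\]
except with probability $m^{-3+o(1)}$.

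There are at most $m^{2+o(1)}$ pairs $(j,e)$. So with probability $1-o(1)$, for every $j$ the fiber averages of $\hat y^{j+1}$ are at most
\[
(4r^2+2)\,\bar u^j\in(4r^2+2)\Big(\frac{\ell+1}\epsilon L^j+1\Big)Q\subseteq L^{j+1}Q .
\]
Here we used $\zeta\chi^E\in Q$ and $r^2\ell=o(L)$. This proves (\ref{eq:cont}).

{\sc Value.} Let $F=f^M(x)$. We may assume that $F>0$ and that every singleton is worth at most $F$. For $R=R(x)$, the Efron--Stein inequality and submodularity give
\[
\mathrm{Var}\,f(R)\le\E\sum_v\big(f(R)-f(R-v)\big)^2\le F\cdot\E f(R)=F^2 .
\]
The function $\tilde f=\min(f,F/\epsilon)$ is monotone submodular and at least $f-\epsilon f^2/(4F)$. Therefore $\tilde f^M(x)\ge(1-\epsilon/2)F$.

Removing the coordinates below $\epsilon/n$ costs at most $\epsilon F$. Also $\tilde f^M(\theta z)\ge\theta\tilde f^M(z)$ for $\theta\in[0,1]$. So $\tilde f^M(x')\ge(1-4.5\epsilon)F$. By Theorem~\ref{thm:slepian} and (\ref{eq:marg}),
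\[
\E\tilde f(S)\ge\E\tilde f(\{v:X^*_v\ge\tau_v\})\ge(1-o(1))\,\tilde f^M(x').
\]
The event $S\notin\G_b$ contributes $o(F/\epsilon)$ to the left side. The output thus has expected value at least $(1-5\epsilon)F$.
\qed\end{proof}

\subsection{Hardness of the intersection}

We use the low-error PCP theorem of Dinur, Fischer, Kindler, Raz and Safra.

\begin{theorem}[\cite{DFKRS}]
\label{thm:pcp}
There is a constant $d$ for which the following is NP-hard. Given $m$ quadratic equations over a field of size $\kappa=2^{\Theta(\sqrt{\log m})}$, each in at most $d$ variables, distinguish between a satisfiable system and one in which every assignment satisfies at most $2m/\kappa$ equations.
\end{theorem}

\begin{proof}[Theorem~\ref{thm:lower}]
We prove both parts with $1-5\epsilon$ in place of $1-\epsilon$, which suffices. Note that $(1+\epsilon)^\ell=2^{\Omega(\sqrt{\log n}/\log\log n)}$.

(a) Repeating each equation polynomially many times, we may assume $\kappa^d\le1/\zeta$. Let $E$ consist of the pairs formed by an equation and a satisfying assignment to its variables. Then $|E|\le m^2$, and we may assume $E\ne\emptyset$. Let $Q$ consist of the vectors $z\ge0$ that meet two conditions.
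\begin{itemize}
\item The coordinates belonging to each equation sum to at most $1$.
\item There are distributions $\nu_i$ on the field, one for each variable $i$, such that $z_e\le\nu_i(a)$ whenever $e$ assigns $a$ to $i$.
\end{itemize}
Uniform distributions show that $\zeta\chi^E\in Q$. Take $\F=\G_0$ and $\F_1=\G_1$. Both are efficiently roundable by Proposition~\ref{prop:roundable}.

A satisfying assignment gives a 0-1 vector in $Q$ with $m$ ones. By Lemma~\ref{lem:inter}, the optimum is then at least $mN$.

In the other case, let $z\in Q$ and $\theta=\kappa^{-1/(d+1)}$. Suppose that $m'$ equations have a coordinate $z_e\ge\theta$. Sampling the variables independently from the $\nu_i$ satisfies at least $\theta^dm'$ equations in expectation. So $m'\le2\theta m$, and $\|z\|_2^2\le m'+\theta m\le3\theta m$. We have $\theta=2^{-\Omega(\sqrt{\log m})}$ and $L^{2\ell}\le2^{5c\sqrt{\log m}}$. For small enough $c$, Lemma~\ref{lem:inter} bounds the optimum by $3mN(1+\epsilon)^{-\ell}$.

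(b) Take $|E|=m/\zeta$ and $Q=[0,\zeta]^E$. Then $\max_{z\in Q}\|z\|_2^2=\zeta m$, so again every set in $\G_0\cap\G_1$ has at most $3mN(1+\epsilon)^{-\ell}$ elements. The vector $\zeta\chi^V$ has mass $mN$ and lies in both $P_0$ and $P_1$, on level $0$. Roundability for linear objectives shows that $x=\frac\zeta2\chi^V$ lies in both $\conv(\G_0)$ and $\conv(\G_1)$.

Suppose that both families have $\gamma$-balanced schemes at $x$. By Lemma~\ref{lem:cover}, some set $R$ with $|R|\ge mN/4$ has $\gamma'\chi^R$ in both convex hulls. Independent samples from the two convex combinations share $\gamma'^2|R|$ elements in expectation. Hence $\gamma'^2\le12(1+\epsilon)^{-\ell}$, and so $\gamma\le2^{-\Omega(\sqrt{\log n}/\log\log n)}$.
\qed\end{proof}

\section{Conclusion}

We have determined the logarithm of the capacitated gap up to a factor $O((\log\log n)^{3/2})$, and it would be interesting to remove this factor. Two special cases also remain open.

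The first is $\alpha=1$. Our construction needs a small loss in each rounding, and we do not know whether lossless rounding implies a scheme of constant balance.

The second is the case where one side of (\ref{eq:cmaso}) is simple. The hard instances use two unusual families. Is the capacitated gap constant if $\F=2^V$, or if all the $\F_i$ are matroids?

\appendix
\section{Information in Poisson observations}
\label{app:poisson}

\begin{proof}[Lemma~\ref{lem:poisson}]
First let $X=y$, with $M$ constant. Given $y$, the path of arrivals up to time $u$ has density $y^{A_u}e^{-u|y|}$, where $y^{A}=\prod_vy_v^{A(v)}$. The counts are therefore a sufficient statistic. The unconditional density is $G(A_u,u)$, where $G(A,u)=\E[y^Ae^{-u|y|}]$.

Put $g_u=\E[y|A_u]$. By Bayes' rule, $\ln G(A_u,u)$ decreases at rate $|g_u|$ between arrivals, and it jumps by $\ln g_{u-}(v)$ at an arrival of $v$. The log-likelihood ratio at time $\eta$ is thus
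\[
\sum_{\mathrm{arrivals}\ (v,u)}\ln\frac{y_v}{g_{u-}(v)}-\int_0^\eta\big(|y|-|g_u|\big)\,du .
\]
Arrivals of $v$ occur at rate $y_v$. Taking expectations gives $I(A_\eta;y)=\int_0^\eta\E D(y\|g_u)\,du$.

In general, $I(A_\eta;X|M)=I(A_\eta;y|M)-I(A_\eta;y|M,X)$. Apply the special case conditionally to both terms, and subtract using (\ref{eq:pyth}).
\qed\end{proof}

\end{document}
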